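# Maximum subgraph density determines the sample complexity of dense hypergraph state ensembles

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, to leading order, how many copies of a hypergraph state are needed to identify an unknown subhypergraph of a known dense hypergraph. Suppose the known hypergraph has $n$ vertices and edges of size at most $d$, with $d\ge3$ fixed. At every fixed error probability the answer is $\rho+o(n^{d-1})$, where $\rho$ is the largest ratio of edges to vertices in a subhypergraph. No symmetry or pseudorandomness is assumed, and the result extends to any set of monomial phases over a fixed prime field. It locates the cutoff of the abelian random walk that Zhou and Leditzky associate with these ensembles. Their bound is governed by the degeneracy, which can be $d$ times larger than $\rho$. We also show that the Holevo information of any number of copies equals a maximum flow, up to $o(n^d)$. The main tool is an entropy inequality obtained by conditional resampling.

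## I. Introduction

Let $q$ be a prime and $\omega=e^{2\pi i/q}$. Let $E$ be a set of nonconstant monomials in $n$ variables, each of total degree at most $d$ and of degree less than $q$ in every variable. Write $\Phi(x)\in\mathbb F_q^E$ for the vector of their values at $x$, and consider the uniform ensemble

$$|\psi_a\rangle=q^{-n/2}\sum_{x\in\mathbb F_q^n}\omega^{a\cdot\Phi(x)}|x\rangle,\qquad a\in\mathbb F_q^E .$$

Let $p^*(t)$ be the best probability of identifying $a$ from $t$ copies, and let $k_{\min}(\epsilon)$ be the least $t$ with $p^*(t)\ge1-\epsilon$. For $q=2$ the set $E$ is a hypergraph, and the $|\psi_a\rangle$ are the hypergraph states [1] of its subhypergraphs. Taking all monomials gives the degree-$d$ phase states.

For phase states, the order $\Theta(n^{d-1})$ was found for $q=2$ by Arunachalam, Bravyi, Dutt and Yoder [2]. It was conjectured for other primes in [3] and proved by Zhou and Leditzky [4]. The latter authors also treat arbitrary hypergraphs, extending work on graphs [5]. They prove

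$$k_{\min}(\epsilon)\le 2^d\log\Big(\epsilon^{-1}\sum_v2^{|E_v|}\Big),\tag{1}$$

where $E_v$ consists of the edges whose last vertex, in a chosen order, is $v$. Leading constants are known for stabilizer states, which require $n+O(1)$ copies [6, 7]. We ask which parameter of a hypergraph gives the leading term of $k_{\min}$.

There are two natural candidates. The bound (1) suggests the *degeneracy*, the minimum over orders of $\max_v|E_v|$. Counting dimensions suggests the *maximum subgraph density*

$$\rho(E)=\max_{U\ne\emptyset}\frac{|E[U]|}{|U|},$$

where $E[U]$ is the set of monomials that use only variables in $U$. For a regular $d$-uniform hypergraph they differ by a factor of $d$.

The argument behind (1) cannot go below the degeneracy, because it randomizes the coordinates in $E_v$ using only the $t$ samples of the variable $v$. The same factor $d$ separates the Cohen–Litsyn upper bound from the counting bound on the covering radius of high-rate Reed–Muller codes [8]. It also appears in the finite-field interpolation algorithm of Chen, Childs and Hung [9]. Over $\mathbb C$, and for the full set of monomials, the Alexander–Hirschowitz theorem [10] shows that dimension counting is asymptotically correct for $d\ge3$. Its tangent-space methods do not apply to a fixed finite field. We show that $\rho$ is nevertheless the answer for every dense $E$.

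## II. Overview of main results

From now on $q$ and $d$ are fixed, and logarithms and entropies are taken to base $q$. As in [3, 4], the ensemble is described by the random walk

$$Z_t=\Phi(X_1)+\dots+\Phi(X_t)\in\mathbb F_q^E,$$

where the $X_i$ are independent and uniform in $\mathbb F_q^n$.

### A. The threshold

**Theorem 1.** *Let $d\ge3$. There is a sequence $\eta_n\to0$, depending only on $q$ and $d$, such that the following hold for every $E$.*

1. *If $t\le\rho(E)$, then $p^*(t)\le q^{\,t-\rho(E)}$.*
2. *If $t\ge\rho(E)+\eta_nn^{d-1}$, then $d_{\rm TV}(\mathrm{Law}(Z_t),\mathrm{Unif})\le\eta_n$ and $p^*(t)\ge1-2\eta_n$.*

*In particular, $k_{\min}(\epsilon)=\rho(E)+o(n^{d-1})$ for every fixed $\epsilon\in(0,1)$, uniformly in $E$.*

When $|E|=\Omega(n^d)$, the success probability therefore jumps from $o(1)$ to $1-o(1)$ at $(1+o(1))\rho(E)$ copies. The statement is false for $d=2$ (Remark 11).

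### B. Holevo information as a maximum flow

The Holevo information of $t$ copies equals $H(Z_t)$. Define

$$\mu_E(t)=\min_{U}\big(t|U|+|E\setminus E[U]|\big).$$

By the max-flow min-cut theorem, this is the largest number of monomials that can be assigned to variables occurring in them, with at most $t$ assigned to each variable.

**Theorem 2.** *Let $d\ge3$. Uniformly in $E$ and $t$,*

$$\mu_E(t)-o(n^d)\le H(Z_t)\le\mu_E(t).$$

To prove this we add vertices in stages. A new vertex brings $t$ fresh random symbols, while the old vertices may still carry entropy that the sum has not revealed. Proposition 10 shows that the new edges collect entropy from both sources, and that the two contributions add.

The induction on vertices and degree is modeled on the Horace method of [10]. Its tangent-space step is replaced by the conditional copy construction of Zhang and Yeung [11], combined with a list-size estimate in the style of Zyablov and Pinsker [12].

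Theorem 1 also has a purely classical consequence.

**Corollary 3.** *Let $d\ge3$, and let $E$ be any set of positions in an $n_1\times\dots\times n_d$ array, viewed as a $d$-partite hypergraph on $n=\sum n_i$ vertices. For all but an $o(1)$ fraction of the ways to fill these positions from $\mathbb F_q$, the least tensor rank of a completion is $\rho(E)+o(n^{d-1})$.*

### C. Summary of results in a table

| Ensemble ($d\ge3$) | $k_{\min}(\epsilon)$, up to $o(n^{d-1})$ |
|---|---|
| Any hypergraph or set of monomials | $\rho(E)$ |
| Any $\Delta$-regular $d$-uniform hypergraph (degeneracy $\Delta$) | $\Delta/d$ |
| Complete $d$-partite hypergraph | $n_1\cdots n_d/(n_1+\dots+n_d)$ |
| Degree-$d$ phase states over $\mathbb F_q^n$ | $n^{d-1}/d!$ |

### D. Organization of this article

Section III gathers standard tools. Section IV bounds the entropy gained at one vertex, and Section V sums these gains to prove Theorem 2. Section VI passes from entropy to total variation and proves Theorem 1 and Corollary 3.

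## III. Preliminaries

We regard $X_1,\dots,X_t$ as the rows of an array $X$. We write $X_{i,U}$ for the entries of row $i$ in the columns $U$, $X_{*,U}$ for those columns, and $X_J$ for the rows in $J$. For a random variable $W$, the probability of its own value is denoted $p(W)$. Sets of vertices are identified with multilinear monomials.

### A. Discrimination and the random walk

Grouping arrays by their sum gives

$$|\psi_a\rangle^{\otimes t}=\sum_z\sqrt{P(Z_t=z)}\,\omega^{a\cdot z}|z\rangle$$

with orthonormal vectors $|z\rangle$. The average state thus has entropy $H(Z_t)$. The pretty good measurement is optimal, and $p^*(t)=q^{-|E|}\big(\sum_z\sqrt{P(Z_t=z)}\big)^2$ [3, 4]. Hence

$$\big(1-d_{\rm TV}(\mathrm{Law}(Z_t),\mathrm{Unif})\big)^2\le p^*(t)\le q^{-|E|}|\operatorname{supp}Z_t|\le q^{\mu_E(t)-|E|}.\tag{2}$$

The last inequality holds because $Z_t$ is determined by $X_{*,U}$ together with its own coordinates outside $E[U]$.

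We use two facts from [4]. First, let $W=(W_1,\dots,W_n)$, and suppose $W_{<v}$ is measurable with respect to $\mathcal F_v$. Then

$$d_{\rm TV}(\mathrm{Law}(W),\mathrm{Unif})\le\sum_v\mathbb E\,d_{\rm TV}(\mathrm{Law}(W_v\mid\mathcal F_v),\mathrm{Unif}).\tag{3}$$

Second, let $\Phi_v$ be the part of $\Phi$ indexed by the monomials $E_v$ with last variable $v$. By [4, Section V-B], every nontrivial character $\chi$ of $\mathbb F_q^{E_v}$ satisfies

$$\mathbb E_{x_{<v}}\big|\mathbb E_{x_v}\chi(\Phi_v(x))\big|^2\le\lambda_0:=1-4q^{-d-1}\sin^2(\pi/q).\tag{4}$$

### B. Sums of independent rows

**Lemma 4.** *Let $X_i=(Y_i,Y_i')$ be i.i.d., and let $W_t$ consist of $\sum_{i\le t}g(X_i)$ and $Y'_1,\dots,Y'_t$. Put $b(t)=H(Y_1\mid W_t)$. Then $b$ is nondecreasing, and $H(Y_1,\dots,Y_t\mid W_t)=\sum_{i\le t}b(i)$.*

*Proof.* A known row can be subtracted from the sum, so conditioning on $j$ other rows replaces $t$ by $t-j$. Both claims follow, the second by the chain rule. ∎

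The next lemma is a crude form of the varentropy bounds used in the study of cutoff [13].

**Lemma 5.** *Let $W=\sum_{i\le t}g_i(X_i)$, where the $X_i$ are independent and uniform on sets of size at most $q^N$. Then $\operatorname{Var}(\log p(W))\le t(N^2+5)$.*

*Proof.* Let $W_i=W-g_i(X_i)$ and $\Delta_i=\log p(W)-\log p(W_i)$. Then $\Delta_i\ge-N$. Summing over the values of $W_i$ gives $\mathbb E q^{\Delta_i}\le1$, so $P(\Delta_i\ge u)\le q^{-u}$. Thus $\mathbb E\Delta_i^2\le N^2+2/(\ln q)^2$. Since $W_i$ does not depend on $X_i$, the Efron–Stein inequality [14] bounds the variance by $\sum_i\mathbb E\Delta_i^2$. ∎

### C. Common zeros of polynomials

The following is a case of the footprint bound [15]. Bounds on common zeros were applied to random evaluation matrices in [16].

**Lemma 6.** *Consider a family of nonconstant multilinear monomials of degree at most $d$, in which each variable occurs at most $\Delta$ times. Let $\Omega$ be a subspace of their span. A uniform point is a common zero of $\Omega$ with probability at most $(1-2^{-d})^{\dim\Omega/(d\Delta)}$.*

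*Proof.* Fix a monomial order. The space $\Omega$ has $\dim\Omega$ distinct leading monomials, and a greedy choice gives at least $\dim\Omega/(d\Delta)$ of them with disjoint supports. The functions on the zero set are spanned by the monomials with exponents below $q$ that are divisible by none of these. A uniform exponent vector is divisible by each chosen monomial with probability at least $2^{-d}$, independently. ∎

## IV. The entropy gained at one vertex

### A. Plain and colored hypergraphs

Theorem 2 fails for graphs, so the induction starts from graphs with many colors. Let $|V|\le n$. We consider two kinds of hypergraph.

- A *plain* hypergraph of order $d\ge3$ is a $d$-uniform hypergraph on $V$. We put $C=\emptyset$ and $M=n^{d-1}$.
- A *colored* hypergraph, which has order $d=2$, is built from a graph on $V$ and a set $C$ of $k$ further vertices. Its edges are the triples $\{a,u,v\}$ with $a\in C$ and $uv$ an edge of the graph. We put $M=kn$. The columns $X_{*,C}$ are known, and we include them in $Z_t$.

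In both cases, vertices of $V$ have degree at most $M$, and pairs in $V$ have codegree at most $M/n$.

In the plain case $o(\cdot)$ refers to $n\to\infty$. In the colored case it refers to $n\to\infty$ followed by $k\to\infty$. The parameters $\varepsilon,\ell,r$ below are held fixed in these limits, and all estimates are uniform in the remaining data.

**Proposition 7.** *Take a plain or colored hypergraph and a partition $V=U\sqcup P$. If every $U'\subseteq U$ meets at least $t|U'|$ edges, then*

$$H(X_{*,U}\mid Z_t,X_{*,P})=o(nM).$$

The proof is by induction on the order $d=2,3,\dots$, and is completed in Section V. When $d\ge3$, we assume Proposition 7 for order $d-1$.

A *link* is a $(d-1)$-uniform hypergraph on $V$ in the plain case, and a complete bipartite graph between $C$ and a subset of $V$ in the colored case. For a link $L$ with $m\le M$ edges, let $\Psi_L(x)\in\mathbb F_q^m$ be the vector of its monomials. Let $A_L$ be the $m\times t$ matrix with columns $\Psi_L(X_i)$.

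### B. Random evaluation matrices

**Lemma 8.** *For every link, $\mathbb E\operatorname{rank}A_L\ge\min(t,m)-o(M)$. Moreover, there is $T=o(M)$ such that*

$$\max_zP\Big(\sum_{i\le T}\Psi_L(X_i)=z\Big)\le q^{-m+o(M)}.$$

*Proof.* Fix $\delta>0$ and expose the first $\min(t,m)$ rows in turn. While the span of the vectors $\Psi_L(X_i)$ has codimension at least $\delta M$, apply Lemma 6 to its annihilator. Here $\Delta\le M/n$ in the plain case and $\Delta\le n=M/k$ in the colored case. So the next row raises the rank with probability $1-o(1)$. This proves the first claim.

In the colored case take $T=n+k$. The $T\times k$ matrix of colors has rank $k-c$ with probability at most $q^{c(k-T)}$. Given such a matrix, each value of the sum has probability at most $q^{-m+cn}$. The total is at most $(k+1)q^{-m}$.

In the plain case take $T=\lceil n^{d-3/2}\rceil$ and expose the columns in order. The coordinates of the sum with last vertex $u$ are a linear function of column $u$. The matrix of this function evaluates at most $n^{d-2}$ monomials of degree $d-2$ in the earlier columns.

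Suppose its image has codimension at least $\delta n^{d-2}$. Then at least $T/2$ rows of $X$ failed to raise the rank while the codimension was that large. By Lemma 6, this has probability at most $2^Te^{-\Omega(\delta nT)}$, which is at most $q^{-2M}$ for large $n$. Multiplying conditional probabilities over the columns gives the bound $q^{-m+\delta M}+nq^{-2M}$. ∎

**Lemma 9.** *Fix $r\ge1$ and $\varepsilon>0$. Let $t\le4M$, and let $\mathcal S\subseteq\mathbb F_q^{m\times r}$ be a deterministic set. Suppose that for every $a$ and every subspace $\Lambda\subseteq\mathbb F_q^r$ of codimension $a$, at most $q^{a(m-t-\varepsilon M)}$ matrices in $\mathcal S$ share any given restriction to $\Lambda$. Then, with probability $1-o(1)$, every coset of $\{A_L\Theta:\Theta\in\mathbb F_q^{t\times r}\}$ contains at most $q^{o(M)}$ elements of $\mathcal S$.*

*Proof.* Put $l=\lceil(r+1)/\varepsilon\rceil$, $D=2Trl$ and $D'=rlD$. Since $D'=o(M)$, a Hamming ball of radius $D'$ in $\mathbb F_q^t$ has volume $\nu=q^{o(M)}$.

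First let $\Gamma$ be a fixed matrix with $a\le rl$ columns, all of whose nontrivial combinations have weight greater than $D$. We claim that

$$P(A_L\Gamma=z)\le q^{-am+o(M)}\quad\text{for all }z.\tag{5}$$

The rows $g_i$ of $\Gamma$ span $\mathbb F_q^a$ after any $D$ deletions, so they contain $2T$ disjoint bases. Put $\varphi(f)=\mathbb E\,\omega^{f\cdot\Psi_L(X_1)}$. Fourier inversion, followed by Hölder's inequality over these bases, gives

$$P(A_L\Gamma=z)\le q^{-am}\sum_{F\in\mathbb F_q^{m\times a}}\prod_i|\varphi(Fg_i)|\le\Big(q^{-m}\sum_f|\varphi(f)|^{2T}\Big)^a.$$

The expression in parentheses is the collision probability of the sum in Lemma 8. This proves (5).

Now suppose that a coset contains more than $(q^l\nu)^r$ elements of $\mathcal S$. Write them as $B_0+A_L\Theta$, with $B_0\in\mathcal S$ and distinct matrices $\Theta$. Fewer than $q^l\nu$ vectors lie within distance $D'$ of a subspace of dimension less than $l$. We can therefore choose greedily $\Theta_1,\dots,\Theta_l$, and one column of each, so that all nontrivial combinations of these $l$ columns have weight greater than $D'$.

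Consider the span of all $rl$ columns. As long as it has a nonzero word of weight at most $D$, delete the coordinates in the support of that word. Each deletion lowers the dimension, so the deleted set $Y$ has size at most $D'$. The punctured span has minimum weight greater than $D$, and its dimension $a$ satisfies $l\le a\le rl$.

For a given $a$, there are at most $q^{at+o(M)}$ choices of $(Y,\Theta_1,\dots,\Theta_l)$. Fix one and condition on the rows $X_Y$. Let $a_i$ be the increase in the dimension of the punctured span caused by $\Theta_i$, so that $\sum a_i=a$.

For $\lambda$ in a subspace of codimension $a_i$, the punctured vector $\Theta_i\lambda$ is a combination of earlier punctured columns. Hence the restriction of $B_i=B_0+A_L\Theta_i$ to this subspace is determined by $B_0,\dots,B_{i-1}$. It follows that at most $q^{rM+a(m-t-\varepsilon M)}$ tuples $(B_0,\dots,B_l)\in\mathcal S^{l+1}$ are possible.

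By (5), applied to the rows outside $Y$, each tuple satisfies these equations with probability at most $q^{-am+o(M)}$. The union bound gives $\sum_aq^{rM-a\varepsilon M+o(M)}\le q^{-M+o(M)}$. ∎

### C. The resampling inequality

Put $w=\lceil M/\sqrt n\rceil$. In the next statement, $\xi$ plays the role of the column of a new vertex with link $L$. The vector $\sigma$ lists the coordinates of the walk at that vertex.

**Proposition 10.** *Let $X$ be a uniform array with $t$ rows, where $w<t\le4M$, and let $G$ be any function of $X$. Let $\xi\in\mathbb F_q^t$ be uniform and independent of $X$, and put $\sigma=A_L\xi$.*

*Let $C=S_0\subseteq\dots\subseteq S_\ell\subseteq C\cup V$ be sets of columns, with all edges of $L$ inside $S_\ell$. Let $0\le\beta_1\le\dots\le\beta_\ell\le1$. Assume that*

$$H(X_{i,U}\mid G,X_{i,S_{j-1}},X_J)\ge\beta_j|U|\tag{6}$$

*for all $j$, all $U\subseteq S_j\setminus S_{j-1}$, all rows $i$, and all sets $J$ of at most $w$ other rows.*

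*Put $\beta(e)=\beta_j$ for the least $j$ with $e\subseteq S_j$. Then every $O\subseteq L$ with $|O|\le t$ satisfies*

$$H(\sigma\mid G)\ge|O|+\sum_{e\in L\setminus O}\beta(e)-o(M).$$

*Proof.* Let $L_j$ consist of the edges that lie in $S_j$ but not in $S_{j-1}$. Let $m_j=|L_j|$, and let $\sigma_j$ be the corresponding part of $\sigma$. Put $t_j=\min(t,m_{\le j})-\min(t,m_{<j})$. We will show that

$$H(\sigma_j\mid G,\sigma_{<j})\ge t_j+\beta_j(m_j-t_j)-o(M).\tag{7}$$

Summing over $j$ gives the proposition when $O$ consists of the $\min(t,m)$ edges with the smallest $\beta(e)$. That choice of $O$ makes the claimed bound largest. Fix $j$.

*Step 1: choosing a small set of rows.* Let $r=1$ if $d\ne3$. If $d=3$, let $r$ be a large constant. Replace $\xi$ by a uniform matrix $\Xi\in\mathbb F_q^{t\times r}$ and put $\boldsymbol\sigma=A_L\Xi$. By subadditivity,

$$rH(\sigma_j\mid G,\sigma_{<j})\ge H(\boldsymbol\sigma_j\mid G,\boldsymbol\sigma_{<j}).\tag{8}$$

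Put $s=rM/n$, and list $\lfloor w/s\rfloor$ disjoint sets of $s$ rows. We have $H(\boldsymbol\sigma)\le rM$. So by the chain rule there is a set $J$ in the list, with $J_0$ the union of its predecessors, such that

$$I(X_J;\boldsymbol\sigma\mid G,X_{J_0})\le rM/\lfloor w/s\rfloor=o(M).\tag{9}$$

Number the rows of $J$ as $1,\dots,s$. If $d\ne3$, put $c_i=1$. If $d=3$, let $c_1,\dots,c_s$ be fresh independent uniform vectors in $\mathbb F_q^r$. Define

$$\Pi=(c_i,X_{i,S_{j-1}})_{i\le s},\qquad B_R=\sum_{i\le R}\Psi_{L_j}(X_i)\,c_i^{\mathsf T}\quad(0\le R\le s).$$

*Step 2: the entropy of $B_R$.* For an integer $i\ge0$, let $U_i$ attain the minimum in

$$\mu(i)=\min_{U\subseteq S_j\setminus S_{j-1}}\big(i|U|+r\,\#\{e\in L_j:e\not\subseteq S_{j-1}\cup U\}\big).$$

Then $\mu(0)=0$ and $0\le\mu(i+1)-\mu(i)\le|U_i|\le n$. A vertex of $V$ lies in at most $M/n$ edges of $L$, so $\mu(s)=rm_j$, and $U_i=\emptyset$ for $i>s$. Counting values as in (2) gives $H(B_R\mid\Pi)\le\mu(R)$.

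By minimality, every $U'\subseteq U_i$ meets at least $i|U'|/r$ edges of $L_j$ inside $S_{j-1}\cup U_i$. For $i\le s$, let $\bar B_i$ be the part of $B_i$ indexed by the edges inside $S_{j-1}\cup U_i$. We claim that

$$H(X_{1,U_i},\dots,X_{i,U_i}\mid\bar B_i,\Pi)\le\eta rM,\tag{10}$$

where $\eta>0$ is small in the following sense.

- If $d\ge4$, Proposition 7 for order $d-1$ gives $\eta=o(1)$.
- If $d=3$, apply the colored case of Proposition 7, with the $c_i$ as the values of $r$ colors. Then $\eta\to0$ when $n\to\infty$ and afterwards $r\to\infty$.
- If $d=2$, then $i\le k$, and $\bar B_i$ applies one known uniform $k\times i$ matrix to each column in $U_i$. Its expected nullity is at most $1$, so $\eta=1/k$ works.

Put $g=\lceil\sqrt\eta\,s\rceil$. Lemma 4, together with (10) at $i+g$, gives

$$H(X_{i,U_{i+g}}\mid B_i,\Pi)\le\eta rM/g.$$

This is trivial when $i+g>s$. Now expose rows $R,R-1,\dots,1$ in turn. When the later rows are known, $B_R$ and $B_i$ determine each other. So (6) yields

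$$\begin{aligned}H(B_R\mid G,X_{J_0},\Pi)&=\sum_{i\le R}I(X_i;B_i\mid G,X_{J_0},\Pi,X_{i+1},\dots,X_R)\\&\ge\sum_{i\le R}\big(\beta_j|U_{i+g}|-\eta rM/g\big)\\&\ge\beta_j\mu(R)-2\sqrt\eta\,rM-2n.\end{aligned}\tag{11}$$

The last line uses $\sum_{i\le R}|U_{i+g}|\ge\mu(R+g+1)-\mu(g+1)\ge\mu(R)-(g+1)n$.

*Step 3: resampling.* Let $\mathcal G=(G,X_{J_0},\Pi,\boldsymbol\sigma_{<j})$. Draw a conditionally independent copy $(X',\Xi')$ of $(X,\Xi)$ given $(\mathcal G,\boldsymbol\sigma_j)$. Let $B'$ be $B_R$ computed from $X'$.

Add $c_i^{\mathsf T}$ to row $i$ of $\Xi'$ for each $i\le R$. This preserves the joint law of $(X',c,\Xi')$. It changes $\boldsymbol\sigma_j$ to $\boldsymbol\sigma_j+B'$, and it shifts $\boldsymbol\sigma_{<j}$ by a function of $\Pi$. Therefore

$$\begin{aligned}H(\boldsymbol\sigma_j\mid\mathcal G)&=H(\boldsymbol\sigma_j+B'\mid\mathcal G)\ \ge\ H(\boldsymbol\sigma_j+B'\mid\mathcal G,X)\\&=H(\boldsymbol\sigma_j\mid\mathcal G,X)+H(B'\mid\mathcal G,\boldsymbol\sigma_j)-H(B'\mid\boldsymbol\sigma_j+B',\mathcal G,X).\end{aligned}\tag{12}$$

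The last equality uses the conditional independence of the copy.

The first term is $r\,\mathbb E(\operatorname{rank}A_{L_{\le j}}-\operatorname{rank}A_{L_{<j}})$, which is at least $rt_j-o(M)$ by Lemma 8. The second term equals $H(B_R\mid\mathcal G,\boldsymbol\sigma_j)$. By (9) and (11), it is at least $\beta_j\mu(R)-2\sqrt\eta\,rM-o(M)$.

*Step 4: choosing $R$.* Fix $\varepsilon>0$. If $t\le m_{<j}$, then $t_j=0$ and we take $R=s$. The subtracted term in (12) is at most the first term, since $B'$ and $\boldsymbol\sigma_j$ determine each other given their sum. If instead $m_j-t_j\le2\varepsilon M$, we take $R=0$, and the subtracted term vanishes.

In the remaining case, $m_j-t_j=m_{\le j}-t>2\varepsilon M$. Take the largest $R$ with

$$\mu(R)\le r(m_{\le j}-t-2\varepsilon M).$$

Then $\mu(R)$ is within $n$ of this bound. We show that the subtracted term is $o(M)$.

For a subspace $\Lambda\subseteq\mathbb F_q^r$, the entropy $H(B_R|_\Lambda\mid\Pi)$ depends only on $\dim\Lambda$. This is trivial for $r=1$, and otherwise follows from the $GL_r$-invariance of the law of the $c_i$. Call this entropy $h_{\dim\Lambda}$. By submodularity $h$ is concave, so

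$$h_r-h_{r-a}\le ah_r/r\le a\mu(R)/r.$$

Given $\Pi$, let $\mathcal S$ be the set of values of $B_R$ for which

$$\big|\log p(B_R|_\Lambda\mid\Pi)+h_{\dim\Lambda}\big|\le\varepsilon M/2\quad\text{for every }\Lambda.$$

The pair $(\Pi,B_R|_\Lambda)$ is a sum of $s$ independent vectors, and $\Pi$ is uniform on its range. By Lemma 5, the logarithm above has variance $O(sn^2)=o(M^2)$. There are boundedly many $\Lambda$, and $(\Pi,B')$ has the law of $(\Pi,B_R)$. So $P(B'\notin\mathcal S)=o(1)$.

If $\Lambda$ has codimension $a\ge1$, the number of elements of $\mathcal S$ sharing a restriction to $\Lambda$ is at most

$$q^{h_r-h_{r-a}+\varepsilon M}\le q^{a(m_{\le j}-t-\varepsilon M)}.$$

Thus Lemma 9 applies to $\{0\}\times\mathcal S$, the link $L_{\le j}$, and the rows outside $J$, which are independent of $\Pi$. Restoring the rows in $J$ multiplies the list size by at most $q^{rs}=q^{o(M)}$. Finally,

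$$(0,B')=(\boldsymbol\sigma_{<j},\boldsymbol\sigma_j+B')-A_{L_{\le j}}\Xi$$

lies in a coset determined by $(\boldsymbol\sigma_j+B',\mathcal G,X)$. Outside an event of probability $o(1)$, this leaves $q^{o(M)}$ of the at most $q^{rM}$ values of $B'$. So the subtracted term is $o(M)$.

In all three cases, (8) and (12) give (7) with an additional loss of at most $2(\varepsilon+\sqrt\eta)M$. Since $\varepsilon$ is arbitrary, and so is $r$ when $d=3$, (7) follows. ∎

## V. From one vertex to the whole hypergraph

### A. Proof of Proposition 7

We may assume $U\neq\emptyset$, so $t\le M$.

*Removing the known columns.* Add a set $P'$ of $O(n)$ new vertices with $\binom{|P'|}{d-1}\ge n^{d-1}$ and $\binom{|P'|}{d}\ge|P'|n^{d-1}$. Add as edges all $d$-subsets of $P\cup P'$ having at most one vertex in $P$, in every color if $d=2$.

The hypothesis now holds for all subsets of $U\cup P\cup P'$. The new coordinates of $Z_t$ are functions of the columns in $C\cup P\cup P'$, and $X_{*,P'}$ is independent of the original problem. So it suffices to treat $P=\emptyset$, after enlarging $n$ by a constant factor. By Hall's theorem, each vertex then *owns* $t$ edges containing it, and no edge has two owners.

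*Ordering the vertices.* Fix a large integer $\ell$. Give each vertex of $V$ an independent uniform level in $\{1,\dots,\ell\}$. Let $K_i$ be the set of vertices of level $i$, and let $V_i=K_1\cup\dots\cup K_i$. Keep only the edges that have a unique vertex of highest level, called their *top*. Discarding edges can only increase the entropy to be bounded.

Put $\tau_0=0$ and

$$\tau_i=\big\lfloor t((i-1)/\ell)^{d-1}\big\rfloor,\qquad\delta_i=\tau_i-\tau_{i-1}\le dM/\ell.$$

We can fix the levels so that, for all $i$:

- $|K_i|\le2n/\ell$;
- each $v\in K_i$ owns at least $\tau_i-o(M)$ edges with top $v$;
- each $u\in V_{i-1}$ owns at least $\delta_i-o(M)$ edges with top in $K_i$.

Indeed, given the owner's level, the last two counts have means $t((i-1)/\ell)^{d-1}$ and $t(d-1)(i-1)^{d-2}/\ell^{d-1}\ge\delta_i-1$. Changing one other level changes a count by at most $M/n$. The bounded differences inequality [14] and a union bound give the claim.

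Let $Z^i_\tau$ be the walk after $\tau$ steps on the kept edges inside $C\cup V_i$. Define

$$Q_i(\tau)=H(X_{*,V_i}\mid Z^i_\tau),\qquad b_i(\tau)=H(X_{1,V_i}\mid Z^i_\tau).$$

By Lemma 4, $b_i$ is the increment of $Q_i$. It is nondecreasing and takes values in $[0,n]$.

*One level.* Fix $i$ and $w<\tau\le4M$. For $C\subseteq S\subseteq C\cup V_{i-1}$, put $f(S)=H(X_{1,S}\mid Z^i_{\tau-w})$. We use a discretized principal partition of $f$ [17].

Start from $S_0=C$, and let $S_j$ minimize $f(S)-j|S|/\ell$ over the supersets of $S_{j-1}$. Since $f(S)-|S|$ is nonincreasing, we may take $S_\ell=C\cup V_{i-1}$. Put $\beta_j=(j-1)/\ell$, and write $\beta(u)=\beta_j$ for $u\in S_j\setminus S_{j-1}$.

For $U\subseteq S_j\setminus S_{j-1}$ we have $f(S_{j-1}\cup U)-f(S_{j-1})\ge\beta_j|U|$. This is trivial for $j=1$, and follows from the minimality of $S_{j-1}$ otherwise. The minimality of $S_j$ gives $f(S_j)-f(S_{j-1})\le j|S_j\setminus S_{j-1}|/\ell$. Summing the latter bounds,

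$$\sum_{u\in V_{i-1}}\beta(u)\ge f(S_\ell)-n/\ell\ge b_i(\tau-w)-3n/\ell.$$

For $v\in K_i$, let $\sigma_v$ be the coordinates of $Z^i_\tau$ with top $v$, and let $G_v$ be the rest of $Z^i_\tau$. Then $G_v$ does not depend on column $v$. Condition (6) holds for $G_v$, because conditioning on all of $Z^i_\tau$ and on $w$ other rows leaves exactly the entropies given by $f$.

Apply Proposition 10, letting $O$ correspond to as many edges owned by $v$ as the bound $|O|\le\tau$ allows. An edge owned by $u\in V_{i-1}$ contributes at least $\beta(u)$. Summing over $v$ gives

$$H(Z^i_\tau\mid Z^{i-1}_\tau)\ge\sum_{v\in K_i}H(\sigma_v\mid G_v)\ge|K_i|\min(\tau,\tau_i)+\delta_i\big(b_i(\tau-w)-3n/\ell\big)-o(nM).$$

*Summing over levels.* We have

$$Q_i(\tau)=Q_{i-1}(\tau)+\tau|K_i|-H(Z^i_\tau\mid Z^{i-1}_\tau),\qquad Q_i(\tau+\delta_i)\le Q_i(\tau)+\delta_ib_i(\tau+\delta_i).$$

Put $A=\lceil M/\sqrt\ell\rceil$, and take $\tau=\tau_{i-1}+a$ with $A<a\le2A$. Combining the last two displays,

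$$Q_i(\tau_i+a)\le Q_{i-1}(\tau_{i-1}+a)+2A|K_i|+\delta_i\big(b_i(\tau_i+a)-b_i(\tau_{i-1}+a-w)+3n/\ell\big)+o(nM).$$

On averaging over $a$, the difference of the $b_i$ telescopes. Its average is at most $(\delta_i+w)n/A\le dn/\sqrt\ell+o(n)$.

Now sum over $i$, using $Q_0=0$ and $\sum_i\delta_i\le M$. The average of $Q_\ell(\tau_\ell+a)$ is $O(nM/\sqrt\ell)+o(nM)$. For large $\ell$ we have $\tau_\ell+a\ge t$, so the same bound holds for $Q_\ell(t)$. As $\ell$ is arbitrary, this proves Proposition 7 for order $d$ and completes the induction. ∎

### B. Proof of Theorem 2

The upper bound is the support bound in (2). For the lower bound, discard the $O(n^{d-1})$ monomials that are not multilinear of degree $d$. We may assume $t\le n^{d-1}$, since beyond that point $\mu_E$ is constant and $H(Z_t)$ is nondecreasing.

Assign $\mu_E(t)$ edges to vertices, at most $t$ to each, and discard the other edges. Add a set $P$ of $O(n)$ new vertices. Add edges consisting of one old vertex and $d-1$ vertices of $P$, until each old vertex owns exactly $t$ edges.

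By Proposition 7, the enlarged sum has entropy at least $tn-o(n^d)$ given $X_{*,P}$. Only $tn-\mu_E(t)$ of its coordinates are new. Its old coordinates therefore have entropy at least $\mu_E(t)-o(n^d)$. ∎

## VI. From entropy to total variation

At $t=\lceil\rho(E)\rceil$, Theorem 2 leaves an entropy deficit of $o(n^d)$. We show that, shortly afterwards, no single vertex is likely to carry much of this deficit. A further short run of the triangular argument of [4] then removes it.

*Proof of Theorem 1.* Write $\rho=\rho(E)$. If $t\le\rho$ and $U$ attains $\rho$, then $\mu_E(t)-|E|\le(t-\rho)|U|\le t-\rho$. Part 1 follows from (2).

For part 2, fix $\gamma\in(0,1)$ and put

$$N=\lfloor\gamma n\rfloor,\qquad\theta=\gamma n^{d-1},\qquad t=\lceil\rho\rceil+Nn^{d-2}.$$

Write $Z=Z_t$, with parts $Z^{(v)}$ indexed by $E_v$. Let $E_v^*\subseteq E_v$ consist of the multilinear monomials of degree $d$, and let $\sigma$ be the corresponding part of $Z^{(v)}$. Call a pair $(z,y)$ *heavy* if $z$ has positive probability and

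$$P(\sigma=y\mid Z^{(<v)}=z)>q^{\theta-|E_v^*|}.$$

For each $z$, at most a fraction $q^{-\theta}$ of all $y$ give heavy pairs. We claim that, uniformly in $v$,

$$P\big((Z^{(<v)},\sigma)\text{ is heavy}\big)=O_\gamma(n^{1-d}).\tag{13}$$

Form $E^+$ from the monomials in the variables before $v$ by adding $N$ copies of the variable $v$, each with its own copy of $E_v^*$. Every added monomial contains an old variable, and each old variable occurs in at most $Nn^{d-2}$ added monomials. Thus $\rho(E^+)\le t$.

By Theorem 2, the resulting sum $Z^+=(Z^{(<v)},\sigma^1,\dots,\sigma^N)$ has entropy $|E^+|-o(n^d)$. By Lemma 5, $\log p(Z^+)$ has variance $O(n^{d+1})$. Chebyshev's inequality gives

$$P\big(p(Z^+)>q^{\theta N/4-|E^+|}\big)=O_\gamma(n^{1-d}).\tag{14}$$

For nonzero $\lambda\in\mathbb F_q^N$, the pair $(Z^{(<v)},\sum_a\lambda_a\sigma^a)$ has the law of $(Z^{(<v)},\sigma)$. Call $\lambda$ heavy if this pair is heavy.

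Consider the event that the heavy $\lambda$ span a space of dimension at least $N/2$. Under the uniform law on $\mathbb F_q^{E^+}$, a union bound over linearly independent tuples gives it probability at most $q^{N^2-\theta N/2}$. By (14), its probability under the law of $Z^+$ is at most

$$O_\gamma(n^{1-d})+q^{N^2-\theta N/4}=O_\gamma(n^{1-d}).$$

Outside this event, at most a fraction $q^{N/2}/(q^N-1)$ of the nonzero $\lambda$ are heavy. Averaging over $\lambda$ proves (13).

We have $|E_v\setminus E_v^*|=O(n^{d-2})\le\theta$ for large $n$. Since $d\ge3$, we may sum (13) over $v$. With probability $1-o(1)$,

$$p(Z^{(v)}\mid Z^{(<v)})\le q^{2\theta-|E_v|}\quad\text{for all }v.\tag{15}$$

Generate $\tilde Z$ part by part from the conditional laws of $Z$. Whenever a drawn part violates (15), or the preceding parts have probability zero under $Z$, use a uniform part instead. Then $\tilde Z$ and $Z$ are at total variation distance $o(1)$. Every conditional probability of $\tilde Z^{(v)}$ given $\tilde Z^{(<v)}$ is at most $2q^{2\theta-|E_v|}$. By Parseval's identity,

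$$\sum_\chi\big|\mathbb E[\chi(\tilde Z^{(v)})\mid\tilde Z^{(<v)}]\big|^2\le2q^{2\theta}.$$

Let $Z'$ be an independent walk of $t'$ steps. Apply (3) to $\tilde Z+Z'$, with $\mathcal F_v$ generated by $\tilde Z^{(<v)}$ and the first $v-1$ columns of the new rows.

Each conditional Fourier coefficient is a product of two independent factors, one from $\tilde Z$ and one from $Z'$. By (4), for a nontrivial character the second factor has mean square at most $\lambda_0^{t'}$. Cauchy–Schwarz now gives

$$d_{\rm TV}(\mathrm{Law}(\tilde Z+Z'),\mathrm{Unif})\le\tfrac n2\big(2q^{2\theta}\lambda_0^{t'}\big)^{1/2}.$$

This is $o(1)$ for $t'=\lceil3\theta/\log(1/\lambda_0)\rceil$.

So after $\rho+O_{q,d}(\gamma n^{d-1})$ steps the walk is within $o(1)$ of uniform, uniformly in $E$. The distance does not increase with time. Letting $\gamma$ tend to zero sufficiently slowly and applying (2) proves part 2. ∎

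*Proof of Corollary 3.* The support of $Z_t$ is exactly the set of fillings that have a completion of rank at most $t$. For $t\le\rho(E)$, its density is at most $q^{t-\rho(E)}$, by the support bound used in part 1. For $t\ge\rho(E)+\eta_nn^{d-1}$, its density is at least $1-\eta_n$. ∎

**Remark 11.** The assumption $d\ge3$ is necessary. For the complete graph, $Z_t$ is the off-diagonal part of the symmetric matrix $X^{\mathsf T}X$, which has rank at most $t$. For $t\le n$ there are $q^{tn-t^2/2+O(n)}$ such matrices. So (2) gives $p^*(t)\le q^{-(n-t)^2/2+O(n)}$. Hence $k_{\min}\ge n-O(\sqrt n)$, whereas $\rho=(n-1)/2$.

## VII. Conclusion

For dense hypergraph state ensembles of degree at least three, counting dimensions on the densest subhypergraph gives the sample complexity to leading order. The corresponding maximum flow gives the Holevo information at every number of copies.

The proof gives neither an efficient measurement nor an explicit rate for $\eta_n$. It also does not determine the leading term when $\rho(E)=o(n^{d-1})$, where the rank obstruction of Remark 11 can reappear. Finding the right parameter for such sparse hypergraphs remains open, as does the leading constant for Boolean phase states with phases in $\mathbb Z_q$.

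## References

1. M. Rossi, M. Huber, D. Bruß and C. Macchiavello, "Quantum hypergraph states," *New J. Phys.* 15 (2013).
2. S. Arunachalam, S. Bravyi, A. Dutt and T. J. Yoder, "Optimal algorithms for learning quantum phase states," TQC 2023, arXiv:2208.07851.
3. O. Alrabiah, S. Arunachalam, S. Grewal and J. Wright, "No low-degree tests for quantum states," arXiv:2608.00265.
4. J. Zhou and F. Leditzky, "A mixing time method for estimating the sample complexity of quantum state discrimination," arXiv:2609.40182.
5. A. Montanaro and C. Shao, "Quantum algorithms for learning a hidden graph," TQC 2022.
6. R. Chang, M. C. Caro, M. Larocca and M. West, "Sample-optimal learning of stabilizer states," arXiv:2609.10974.
7. M. Hayashi and Y. Lu, "Exact critical curve for uniform stabilizer-state identification," arXiv:2610.00266.
8. G. Cohen and S. Litsyn, "On the covering radius of Reed–Muller codes," *Discrete Math.* 106/107 (1992). See also D. Elimelech, H. Wei and M. Schwartz, arXiv:2107.09902, Theorem 15.
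9. J. Chen, A. M. Childs and S.-H. Hung, "Quantum algorithm for multivariate polynomial interpolation," *Proc. R. Soc. A* 474 (2018).
10. J. Alexander and A. Hirschowitz, "Polynomial interpolation in several variables," *J. Algebraic Geom.* 4 (1995).
11. Z. Zhang and R. W. Yeung, "On characterization of entropy function via information inequalities," *IEEE Trans. Inf. Theory* 44 (1998).
12. V. V. Zyablov and M. S. Pinsker, "List concatenated decoding," *Probl. Peredachi Inf.* 17 (1981).
13. J. Salez, "Cutoff for non-negatively curved Markov chains," *J. Eur. Math. Soc.* 26 (2024).
14. S. Boucheron, G. Lugosi and P. Massart, *Concentration Inequalities*, Oxford University Press, 2013.
15. O. Geil and T. Høholdt, "Footprints or generalized Bezout's theorem," *IEEE Trans. Inf. Theory* 46 (2000).
16. E. Abbe, A. Shpilka and A. Wigderson, "Reed–Muller codes for random erasures and errors," arXiv:1411.4590.
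17. S. Fujishige, "Lexicographically optimal base of a polymatroid with respect to a weight vector," *Math. Oper. Res.* 5 (1980).
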